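# The Regulators Determine a Multidimensional Reflected Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusion in any dimension, obliquely reflected at one-sided or two-sided barriers, whose state is never observed. We prove that the law of its regulators on any initial time interval determines the drift field, the covariance matrix, the reflection matrix, the barrier levels and the initial law. The drift need not be parametric, analytic or a gradient, and the process need not be recurrent. In queueing terms, idle times and losses determine a Brownian network. For two-sided barriers we deduce the consistency of a nonlinear least squares estimator that uses only the sampled regulators, and its asymptotic normality at generic parameter values.

## 1. Introduction

Fix $d\ge1$ and $b_1,\dots,b_d\in(0,\infty]$, and let $D=\{x\in\mathbb R^d:0\le x_j\le b_j\}$. We index the facets of $D$, called barriers, by $i$. Let $\rho_i$ be the affine function $x_j$ or $b_j-x_j$ that vanishes on barrier $i$. On a filtered probability space carrying a $d$-dimensional Brownian motion $W$, consider the reflected stochastic differential equation

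$$
dX_t=f(X_t)\,dt+\sigma\,dW_t+R\,dL_t,\qquad X_t\in D,\qquad \operatorname{Law}(X_0)=\mu. \tag{1}
$$

The regulators $L^i$ are continuous and nondecreasing, with $L_0=0$ and $\int_0^\infty\rho_i(X_t)\,dL^i_t=0$. The column $r_i$ of $R$ is the direction of reflection at barrier $i$, normalized by $\nabla\rho_i\cdot r_i=1$. We write $\Sigma=\sigma\sigma^\top$.

Such equations describe queueing networks in heavy traffic [10, 19]. There $X$ is the vector of queue lengths, the lower regulators record idleness, the upper ones record losses, and $R$ encodes the routing.

Most inference for reflected diffusions uses the state $X$; see [12] for the Ornstein–Uhlenbeck case and [4, 7, 17] for nonparametric models. Han and Zhang [9] take $d=1$ and assume that the regulators are sampled together with the state. They subtract the regulators from the increments of $X$ and study the resulting nonlinear least squares estimator (NLSE). Their observation scheme raises the question of how much the regulators reveal on their own.

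For $d=1$, identification from a regulator is classical inverse spectral theory [13, 15]. Related one-dimensional problems concern exit times [1] and busy periods [8]. For $d\ge2$, the closest work we know assumes that the *position* of each boundary visit is seen. The law of those positions encodes a Dirichlet-to-Neumann map [11, 18], and such maps determine first-order coefficients under suitable assumptions [3, 23]. Regulators record no positions. They are at most $2d$ scalar counters, while the unknown $f$ consists of $d$ functions of $d$ variables.

We show that they nevertheless determine the whole model. The proof climbs through the faces of $D$ by dimension. Conditioning on rare events of $L$ lets us place the hidden state at a vertex, confine it to a face, and move it between a face and its boundary. These operations produce the Dirichlet-to-Neumann kernel of each face in turn.

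For estimation, suppose that only $\{L_{kh}:0\le k\le n\}$ is observed. Enumerate the functionals $\phi_j(l)=\exp(-\sum_u\beta_{j,u}\cdot l_u)$, where $u$ runs over finitely many rational times in $[0,1]$ and the vectors $\beta_{j,u}$ have nonnegative rational entries. Put

$$
\Phi(l)=\Big(\frac{2^{-j}\phi_j(l)}{1+\sum_u|\beta_{j,u}|}\Big)_{j\ge1}\in\ell^2 .
$$

Let $m(\theta)$ be the stationary mean of $\Phi(L)$ under the parameter $\theta\in\Theta$. With $L^{(n)}_t=L_{h\lfloor t/h\rfloor}$ and $N_n=\lfloor nh\rfloor$, the NLSE $\hat\theta_n$ is a measurable minimizer over $\Theta$ of

$$
\Psi_n(\theta)=\frac1{N_n}\sum_{k=0}^{N_n-1}\big\|\Phi\big(L^{(n)}_{k+\cdot}-L^{(n)}_k\big)-m(\theta)\big\|^2 . \tag{2}
$$

Section 2 states the assumptions and results, Section 3 gives examples, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. Main Results

### 2.1. Notation and Assumptions

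Faces of $D$ include its vertices and $D$ itself, and $F^\circ$ is the relative interior of a face $F$. The sub-Gaussian and subexponential Orlicz norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Constants $c,C>0$ may change from line to line. We use the following conditions.

i. $\Sigma$ is positive definite, and $f$ is the restriction to $D$ of a function in $C_b^3(\mathbb R^d;\mathbb R^d)$.

ii. At each vertex, the matrix $\big(|\nabla\rho_i\cdot r_{i'}|\,1_{i\ne i'}\big)$, indexed by the $d$ barriers through that vertex, has spectral radius less than one.

iii. $D$ is bounded and known, and $\Theta$ is a compact metric space. The map $\theta\mapsto(\Sigma_\theta,R_\theta,f_\theta)$ is injective and continuous, with the supremum norm on $D$ for $f_\theta$. Each of its values satisfies i and ii.

iv. $h\to0$ and $nh\to\infty$ as $n\to\infty$.

Condition ii is the generalized Harrison–Reiman condition [6, 10]. Conditions iii and iv are used only for the estimator.

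### 2.2. Identifiability

**Theorem 1.** *Consider two models of the form (1) that satisfy conditions i and ii and have the same barrier labels. Suppose that $(L_t)_{0\le t\le T}$ has the same law in both models for some $T>0$. Then they have the same $b$, $\Sigma$, $R$ and $\mu$, and the same drift $f$ on $D$.*

Every coordinate needs a barrier. For example, on $[0,1]\times\mathbb R$ with $\sigma=I$, normal reflection and drift $(0,f_2)$, the regulators do not depend on $f_2$.

### 2.3. Asymptotic Behavior of the NLSE

Let $\theta_0$ be the true parameter. The initial law is arbitrary.

**Theorem 2.** *Under conditions i–iv, $\hat\theta_n\to\theta_0$ in probability.*

The set $\Theta$ may be infinite-dimensional. If $f$ ranges over a closed ball of $C^{3,\alpha}(D;\mathbb R^d)$ with $0<\alpha<1$, Theorem 2 gives uniform convergence of the estimated drift.

**Theorem 3.** *Assume in addition that $\Theta\subset\mathbb R^{d'}$, that $\Sigma$ and $R$ are known, that $\theta\mapsto f_\theta\in C(D;\mathbb R^d)$ is $C^1$ on the interior of $\Theta$, and that $nh^3\to0$. Then $m$ is $C^1$ there, and $G(\theta)=\dot m(\theta)^*\dot m(\theta)$ is invertible on an open dense subset of that interior. For $\theta_0$ in this subset,*

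$$
\sqrt{nh}\,(\hat\theta_n-\theta_0)\ \Rightarrow\ \mathcal N\big(0,\,G(\theta_0)^{-1}\,\Gamma\,G(\theta_0)^{-1}\big),
$$

*where $\Gamma$ is the stationary long-run covariance of the sequence $\dot m(\theta_0)^*\Phi(L_{k+\cdot}-L_k)$.*

## 3. Examples

### 3.1. Brownian networks

Let $P$ be a substochastic routing matrix with zero diagonal and spectral radius less than one. Reflect at the lower barriers along the columns of $I-P^\top$, and at each finite upper barrier along $-e_j$. At every vertex the matrix in condition ii is dominated entrywise by $P^\top$, so the condition holds.

By Theorem 1, idle times and losses determine the routing matrix, the buffer sizes, the covariance and the state-dependent net input rate. With infinite buffers the idle times suffice, even if the network is unstable.

### 3.2. Two-factor model

The two-factor model in [9] has drift $(x_2+\theta_1,\ \theta_2(1-x_2))$, which is not a gradient. Give the second factor an upper barrier, so that the drift is bounded, and use normal reflection. Theorem 2 then estimates $(\theta_1,\theta_2,\sigma)$ consistently with neither factor observed. The same is true if the linear drift is replaced by an unknown member of a $C^{3,\alpha}$ ball.

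## 4. Proofs of the Main Results

### 4.1. Preliminaries

Let $I$ be a set of barriers with a common point. Its *wedge* is $\{x:\rho_i(x)\ge0,\ i\in I\}$. For a continuous input $\omega$ starting in the wedge, the regulators of the reflected path $x=\omega+Rl$ solve

$$
l^i_t=\sup_{u\le t}\Big(-\rho_i(\omega_u)-\sum_{i'\in I\setminus\{i\}}(\nabla\rho_i\cdot r_{i'})\,l^{i'}_u\Big)^+,\qquad i\in I .
$$

By condition ii this is a contraction in a weighted supremum norm, as in [10]. The solution is therefore unique, is Lipschitz in $\omega$, and commutes with dilations. Comparison with a constant input gives, on every interval,

$$
\operatorname{osc}x+\operatorname{osc}l\le C\operatorname{osc}\omega. \tag{3}
$$

A path of small oscillation cannot meet two opposite barriers. Concatenation thus gives a unique solution in $D$, and (3) holds there when $\operatorname{osc}\omega$ is below a fixed threshold. By (3), the Arzelà–Ascoli theorem and uniqueness, the solution is jointly continuous in $(\omega,R)$.

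Let $\mathbb Q_x$ be the law of the driftless process started at $x$. On $\mathcal F_t$, the law $\mathbb P_x$ with drift $f$ has the Girsanov density $Z_t$ with respect to $\mathbb Q_x$. Hence $x\mapsto\mathbb E_x\Xi(L)$ is continuous for every bounded continuous functional $\Xi$ with finite horizon. A path in $D$ is its own reflection, so $X_t$ has full support for $t>0$.

We also have, uniformly in $x$ and $s\le1$,

$$
\mathbb P_x\Big(\sup_{t\le s}|X_t-x|+|L_s|>u\sqrt s\Big)\le Ce^{-cu^2}. \tag{4}
$$

Under $\mathbb Q_x$, cut $[0,s]$ each time $W$ has moved by $c\sqrt s$ and apply (3). The number of pieces has a Gaussian tail, because the exit time $\zeta$ of a fixed ball satisfies $\mathbb Ee^{-\lambda\zeta}\le Ce^{-c\sqrt\lambda}$. The Cauchy–Schwarz inequality transfers the bound to $\mathbb P_x$.

Schilder's theorem and the contraction principle [5] give the following fact, in $D$ and in every wedge.

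**(LD)** If $x_\varepsilon\to x$, then $(X_{\varepsilon\cdot},L_{\varepsilon\cdot})$ under $\mathbb P_{x_\varepsilon}$ satisfies a large deviation principle on bounded time intervals, with speed $1/\varepsilon$ and a good rate function. The reflection of an input $\omega$ starting at $x$ has cost $\frac12\int\dot\omega\cdot\Sigma^{-1}\dot\omega\,dt$.

Index the two models of Theorem 1 by $\nu=0,1$. For finite signed measures, write $\lambda^0\sim\lambda^1$ if $L$ has the same signed law under $\mathbb P^0_{\lambda^0}$ and $\mathbb P^1_{\lambda^1}$. This relation is linear, and it is closed under convergence against bounded continuous functions. For an event $A\in\sigma(L_u:u\le t)$, the Markov property gives

$$
\lambda^0\sim\lambda^1\quad\Longrightarrow\quad \mathbb P^0_{\lambda^0}(A,\,X_t\in\cdot)\sim\mathbb P^1_{\lambda^1}(A,\,X_t\in\cdot). \tag{5}
$$

Each use of (5) shortens by $t$ the horizon on which the laws agree. Apart from events whose duration tends to zero, we use it at most $2d+2$ times in succession. We therefore take all durations at most $t_0=T/(4d+4)$ and omit the horizon from the notation.

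### 4.2. The vertices and the geometry

**Lemma 4.** *Under the hypothesis of Theorem 1, $\delta_v\sim\delta_v$ for every vertex $v$, where vertices of the two models are matched by their barrier labels.*

**Proof of Lemma 4.** Let $A_\varepsilon$ be the event that all $d$ regulators at $v$ increase on $[t_0,t_0+\varepsilon]$. In either model, $X_{t_0}$ lies within $\delta$ of $v$ with positive probability. From there, moving to $v$ and increasing each of these regulators by $\delta$ costs $O(\delta^2)$. Since $\delta$ is arbitrary, (LD) gives $\mathbb P(A_\varepsilon)\ge e^{-o(1/\varepsilon)}$.

On $A_\varepsilon$, the distance $|X_{t_0+\varepsilon}-v|$ is at most a constant times the oscillation of $X$ on this interval. By (4), the conditional law of $X_{t_0+\varepsilon}$ tends to $\delta_v$. The event has the same probability in both models, so (5) proves the claim. $\square$

**Lemma 5.** *The two models have the same $b$, $\Sigma$ and $R$.*

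**Proof of Lemma 5.** Rate functions are unique. By Lemma 4 and (LD), the two models have the same rate function for $L_{\varepsilon\cdot}$ on $[0,3]$ when started at $v$. We recover the parameters from it, using the inner product $\langle x,x'\rangle=x\cdot\Sigma^{-1}x'$ and its norm $\|\cdot\|$.

Flip coordinates so that $v=0$. Label the barriers through $v$ by $1,\dots,d$, and put $R_v=(r_1,\dots,r_d)$. This matrix has unit diagonal. Its principal minors are positive, since condition ii prevents them from vanishing on the segment from $I$ to $R_v$.

First take $l_t=t\ell$ with $\ell_1,\dots,\ell_d>0$. This forces $x\equiv v$ and costs $\frac32\|R_v\ell\|^2$. So the Gram matrix $R_v^\top\Sigma^{-1}R_v$ is determined.

Next fix $j$ and put $\tau_j=e_j/\|e_j\|$. Let $l$ have slope $\ell$ on $[0,1]$ and $\ell'$ on $[1,2]$, where $\ell_j=\ell'_j=0$ and the other entries are small and positive. On $[2,3]$ let all $d$ slopes be positive. Then $x_t=s_t\tau_j$ with $s_t\ge0$ and $s_0=s_2=0$. The cheapest such path is linear on each unit interval. Apart from known terms, its cost is

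$$
\min_{s\ge0}\big(s^2-s\langle\tau_j,R_v(\ell-\ell')\rangle\big)=-\tfrac14\big(\langle\tau_j,R_v(\ell-\ell')\rangle^+\big)^2 .
$$

So $\langle\tau_j,r_i\rangle$ is determined for $i\ne j$.

These numbers fix the unit vector $\tau_j$ in the basis $(r_i)$, up to reflection in the span of $\{r_i:i\ne j\}$. The inequality $(R_v^{-1})_{jj}>0$ selects the side. Thus each column of $R_v^{-1}$ is known up to a positive factor, and the unit diagonal of $R_v$ fixes these factors. This determines $R_v$ and then $\Sigma$. Varying $v$ determines $R$.

Finally, let the regulators at $v$ increase linearly on $[0,1]$, none increase on $[1,2]$, and those at another vertex $v'$ increase linearly on $[2,3]$. Apart from known terms the cost is $\frac12\|v-v'\|^2$. This determines every finite $b_j$. $\square$

Until the end of the proof of Theorem 1 we use linear coordinates in which $\Sigma=I$. Thus $D$ is a linear image of a box. Both models have the reference law $\mathbb Q_x$, and

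$$
Z^\nu_t=\exp\Big(\int_0^t f^\nu(X)\cdot dW-\tfrac12\int_0^t|f^\nu(X)|^2du\Big).
$$

We drop $\nu$ in statements that apply to each model separately. On an interval where $L$ is constant, the increment of $\log Z$ is

$$
\int f(X)\circ dX-\int Q(X)\,du,\qquad Q=\tfrac12|f|^2+\tfrac12\operatorname{div}f, \tag{6}
$$

where $\circ$ denotes the Stratonovich integral.

### 4.3. Brownian bridges in a cone

Let $\mathcal C$ be a nonempty open convex cone with Dirichlet heat kernel $p^{\mathcal C}_t$. A *$\mathcal C$-bridge* is a Brownian bridge conditioned to stay in $\mathcal C$. We need estimates that remain uniform as its endpoints approach the boundary.

**Lemma 6.** *Let $z$ be a $\mathcal C$-bridge of duration $\tau$ from $a$ to $a'$, and let $\gamma$ be the chord from $a$ to $a'$, traversed at constant speed. The following hold with constants depending only on $\mathcal C$.*

*(a) $\big\|\sup_t|z_t-\gamma_t|\big\|_{\psi_2}\le C\sqrt\tau$.*

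*(b) $z=\gamma+\beta+K$, where $\beta$ is a Brownian motion and the total variation of $K$ has $\psi_2$-norm at most $C\sqrt\tau$.*

*(c) For every antisymmetric matrix $M$,*
$$\Big|\mathbb E\int_0^\tau Mz\cdot dz\Big|\le C|M|\,|a-a'|\,(\sqrt\tau+|a|+|a'|).$$

*(d) There is a ball $U$ with $\bar U\subset\mathcal C$ such that $\sup_zp^{\mathcal C}_1(z,w)\le C\inf_{z\in U}p^{\mathcal C}_1(z,w)$ for all $w\in\mathcal C$ with $|w|\le1$.*

**Proof of Lemma 6.** Write $p_u^{\mathcal C}(z,w)$ as the Gaussian kernel times $S_u(z,w)$, the probability that the free bridge stays in $\mathcal C$. By Prékopa's theorem that marginals of log-concave functions are log-concave [2], $S_u(\cdot,w)$ is log-concave. It is also nondecreasing in every direction of $\mathcal C$. The $\mathcal C$-bridge solves

$$
dz_t=d\beta_t+\frac{a'-z_t}{\tau-t}\,dt+\nabla\log S_{\tau-t}(z_t,a')\,dt. \tag{7}
$$

Its drift is the gradient of a concave function. Hence the distance between two solutions with the same $\beta$ and the same terminal point is nonincreasing. By time reversal, the terminal point can also be moved, with a coupling that moves the path by no more than that amount.

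Choose $z_*$ such that the closed unit ball about $z_*$ lies in $\mathcal C$.

(a) Move both endpoints by $\sqrt\tau z_*$. This moves the path by at most $2\sqrt\tau|z_*|$. The new chord is at distance at least $\sqrt\tau$ from $\partial\mathcal C$, so the new conditioning has probability at least $c$. The claim follows from the tail of the free bridge.

(b) Put $t_k=\tau(1-2^{-k})$ and $d_k=|z_{t_k}-\gamma_{t_k}|$. Apply (a) to the bridge remaining after $t_k$. This gives variables $G_k$ with $\|G_k\|_{\psi_2}\le C\sqrt{\tau2^{-k}}$ and

$$
d_{k+1}\le \tfrac12d_k+G_k,\qquad \sup_{[t_k,t_{k+1}]}|z-\gamma|\le d_k+G_k .
$$

Therefore $\int_0^\tau|z_t-\gamma_t|(\tau-t)^{-1}dt\le C\sum_kG_k$. By (7),

$$
z_t-\gamma_t=\beta_t+\int_0^t\frac{\gamma_u-z_u}{\tau-u}\,du+\int_0^t\nabla\log S\,du .
$$

Monotonicity of $S$ gives $|\nabla\log S|\le z_*\cdot\nabla\log S$. Taking the scalar product with $z_*$ thus bounds the variation of the last integral by the other three terms.

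(c) Let $z'$ solve (7) from $a'$ with the same $\beta$, and put $\Delta=z-z'$. Then $|\Delta|\le|a-a'|$. The loop $z'$ is reversible, so $\mathbb E\int Mz'\cdot dz'=0$. Integration by parts gives

$$
\int Mz\cdot dz-\int Mz'\cdot dz'=\int M\Delta\cdot d(z+z')-Ma'\cdot(a-a').
$$

Now use (b).

(d) Write $S=S_1(\cdot,w)$. The midpoint of the bridge of duration $2$ from $z_*$ to $w$ has density proportional to $p_1^{\mathcal C}(z_*,z)p_1^{\mathcal C}(z,w)$. By (a), for some constant $r$ it lies in $\{|z|\le r\}$ with probability at least $1/2$. On that set $S\le S(rz_*)$.

Let $U$ be the unit ball about $(r+1)z_*$. Then $S\ge S(rz_*)$ on $U$, and $S\ge S((r+1)z_*)$ on $U+z_*$. Comparing the midpoint masses of $U+z_*$ and $\{|z|\le r\}$ gives $S((r+1)z_*)\le CS(rz_*)$. By monotonicity and log-concavity,

$$
S(z)\le S\big((r+1+|z|)z_*\big)\le C^{1+|z|}S(rz_*).
$$

The Gaussian factor absorbs $C^{|z|}$. $\square$

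### 4.4. Motion within a face

Let $F$ be a face of positive dimension, and let $I$ be the set of barriers containing it. Choose orthonormal coordinates $x=(y,z)$ such that $F\subset\{z=0\}$ and the wedge of $I$ is $\{z\in\bar{\mathcal C}\}$, with $\mathcal C$ a simplicial cone. Split $f=(f_y,f_z)$ and $W=(B,B')$ accordingly. Put $f_F=f_y(\cdot,0)$ and define

$$
H_t\psi(y)=\mathbb E\Big[\psi(y+B_t)\,e^{\int_0^tf_F(y+B)\circ dB-\int_0^tQ(y+B,0)\,du};\ y+B\text{ stays in }F^\circ\Big].
$$

This is the Dirichlet semigroup on $F$ of $\frac12\Delta+f_F\cdot\nabla+V$ for some $V\in C_b^2$. Denote its kernel by $p_t$.

We recall some standard parabolic facts [14, Ch. IV]. In each variable, $p_t$ solves the corresponding parabolic equation, is $C^2$ up to the open facets of $F$, and vanishes on them. Comparison with half-space kernels and the semigroup property give

$$
p_t(x,x')\le C_t\,\mathsf d(x)\,\mathsf d(x')\,e^{-c_t|x-x'|^2},\qquad \mathsf d=1\wedge\operatorname{dist}(\cdot,\partial F). \tag{8}
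$$

For $y,y'$ in open facets of $F$, with inward unit normals $e,e'$, put

$$
\kappa_t(y,\cdot)=\partial_ep_t(y,\cdot),\qquad \Lambda_t(y,y')=\lim_{u\downarrow0}u^{-2}p_t(y+ue,\,y'+ue').
$$

By the semigroup property, (8) and Hopf's lemma, $\Lambda_t=\partial_{e'}\kappa_t$ exists and is continuous and positive. We identify densities on a face with the corresponding measures.

**Lemma 7.** *If $\lambda^0\sim\lambda^1$ are carried by $F$, then $\lambda^0H^0_t\sim\lambda^1H^1_t$.*

**Proof of Lemma 7.** If $F=D$, apply (5) to $\{L_t=0\}$. Otherwise let $\tilde X=(Y,z)$ be the driftless process in the wedge of $I$, started at $(y,0)$, with regulators $\tilde L$ and Girsanov weight $\tilde Z$. The pair $(z,\tilde L)$ depends only on $B'$, and $Y-y-B$ is a linear function of $\tilde L$.

*Step 1: the events.* Put $\tau=t/N$. Divide time into $N+1$ windows of length $\varepsilon$, separated by $N$ gaps of length $\tau$. Let $A$ be the event that every regulator in $I$ increases on every window, none increases on a gap, and the regulators outside $I$ remain zero. Let $A'$ be the corresponding event for $\tilde L$. By uniqueness of reflection,

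$$
A=A'\cap\{\tilde X\text{ stays in }D\},
$$

and $X=\tilde X$ on $A$. The number $\mathbb Q(A')$ depends on neither $y$ nor $f$.

For fixed $N$,

$$
\mathbb Q(A')\ge e^{-o(1/\varepsilon)}. \tag{9}
$$

Indeed, fix $\delta>0$. On each window, $z$ can go from $\delta\bar U\cup\{0\}$ to the apex, increase every regulator, and finish in $\delta U$, at cost $O(\delta^2)$ in (LD). On each gap, it goes from $\delta U$ to $\delta U$ inside $\mathcal C$ with probability bounded below independently of $\varepsilon$. Letting $\delta\to0$ proves (9).

Put $\eta=N^{-3}$. Two exceptional events have probability at most $Ce^{-c/\varepsilon}$, with constants depending on $N$ but not on $y$. One is that $B'$ oscillates by more than $\eta$ on some window. The other is that the windows contribute more than $\eta$ to $\log\tilde Z$ in absolute value. Both $\tilde Z$ and its factor from the gaps are bounded in $L^2(\mathbb Q)$. By (9) and Cauchy–Schwarz, the exceptional events are negligible even after division by $\mathbb Q(A')$.

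Choose $\varepsilon=\varepsilon(N)\le\eta$ so that the resulting error is at most $1/N$. We may then omit the windows from $\log\tilde Z$ and work under

$$
\hat{\mathbb Q}=\mathbb Q\big(\cdot\mid A',\ \operatorname{osc}B'\le\eta\text{ on each window}\big).
$$

*Step 2: the path.* Under $\hat{\mathbb Q}$, the process $B$ is a Brownian motion independent of $z$. By (3), $|z|\le C\eta$ on the windows and $|\tilde L|\le CN\eta$. Let $\mathcal H$ be generated by $B$ and by the transversal motion and regulators on the windows. Given $\mathcal H$, the pieces of $z$ on the gaps are independent $\mathcal C$-bridges. Lemma 6(a) and a union bound give

$$
\sup|\tilde X-(y+B,0)|\to0\quad\text{in probability as }N\to\infty. \tag{10}
$$

Almost surely, $y+B$ either stays in $F^\circ$ on $[0,t]$ or leaves $F$ before time $t$. So the indicator that $\tilde X$ stays in $D$ converges to the indicator in the definition of $H_t$.

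*Step 3: the weight.* Let $\chi(y,z)$ be

$$
f_z(y,0)\cdot z+\tfrac12z\cdot D_zf_z(y,0)z,
$$

multiplied by a smooth compactly supported function of $z$ that equals $1$ near $0$. Put $\bar f=f-\nabla\chi$. Then

$$
\bar f_y(y,0)=f_F(y),\qquad \bar f_z(y,z)=M(y)z+O(|z|^2),\qquad \operatorname{div}_z\bar f_z=O(|z|),
$$

where $M$ is antisymmetric, bounded and Lipschitz.

Apply (6) on each gap. The term $\nabla\chi$ contributes only endpoint values, whose sum is $O(N\eta)$. By (10), the terms with $\bar f_y$ and $Q$ converge in probability to the exponent in $H_t$. Their exponential moments are bounded, since the integrands are bounded and $B$ is independent of $z$.

It remains to treat

$$
\xi_k=\int_{\text{gap }k}\bar f_z(Y,z)\cdot dz+\tfrac12\int_{\text{gap }k}\operatorname{div}_z\bar f_z(Y,z)\,du .
$$

Given $\mathcal H$, the path $Y$ is fixed and the $\xi_k$ are independent. Lemma 6(a),(b) and the Burkholder–Davis–Gundy inequality give $\|\xi_k\|_{\psi_1}\le C\tau$ conditionally on $\mathcal H$.

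Let $o_N$ be the minimum of $1$ and the largest oscillation of $B$ on a gap. Let $M_k$ be the value of $M(Y)$ at the start of gap $k$. The same estimates show that $\xi_k$ differs from $\int M_kz\cdot dz$ by at most $C\tau(o_N+\sqrt\tau)$ in conditional $L^1$. By Lemma 6(c),

$$
|\mathbb E[\xi_k\mid\mathcal H]|\le C\tau(o_N+\sqrt\tau)+C\eta\sqrt\tau .
$$

For each real $p$ and all large $N$, it follows that

$$
\mathbb E\big[e^{p\sum_k\xi_k}\mid\mathcal H\big]\le\exp\big(C_p(o_N+\sqrt\tau+\eta/\sqrt\tau)\big).
$$

Using both signs of $p$, we see that $\sum_k\xi_k\to0$ in probability, with bounded exponential moments.

Thus, for bounded continuous $\psi$,

$$
\mathbb E_y[\psi(X_{t+(N+1)\varepsilon});A]\,/\,\mathbb Q(A')\to H_t\psi(y),
$$

boundedly in $y\in F$. Integrate against $\lambda^\nu$ and apply (5). $\square$

**Lemma 8.** *Let $y$ lie in an open facet of $F$. If $\delta_y\sim\delta_y$, then $\kappa^0_t(y,\cdot)\sim\kappa^1_t(y,\cdot)$.*

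**Proof of Lemma 8.** Let $e$ be the inward normal at $y$. For small $s$ we construct finite positive measures $\lambda^0_s\sim\lambda^1_s$ and $\bar\lambda_s$ on $F$ such that

$$
\int|x-y|^2d\bar\lambda_s\le Cs,\qquad \int|x-y|\,d|\lambda^\nu_s-\bar\lambda_s|\le Cs,\qquad c_s:=\int e\cdot(x-y)\,d\bar\lambda_s\ge c\sqrt s. \tag{11}
$$

If $F=D$, take the laws of $X_s$ under $\mathbb P_y^\nu$ and $\mathbb Q_y$. Then (11) follows from (4), Girsanov's formula and scaling.

Otherwise let $A$ be the event that no regulator increases on $[s,2s]$, and exactly those in $I$ increase on $[2s,2s+\varepsilon]$. Let $\tilde X$ follow $X$ until time $s$ and the wedge dynamics afterwards. As before, $A=A'\cap\{\tilde X\text{ stays in }D\}$.

Write $\mathbb Q_y(A'\mid\mathcal F_s)=a_\varepsilon(z_s)$ and $a^*_\varepsilon=\sup a_\varepsilon$. The proof of (9) gives $a_\varepsilon^*\ge e^{-o(1/\varepsilon)}$. For any fixed $\eta>0$, we may therefore discard the event that $W$ or $\log\tilde Z$ oscillates by more than $\eta$ on the last window. In particular, values $|z_{2s}|>\sqrt s$ contribute $o(a^*_\varepsilon)$ to $a_\varepsilon$. Lemma 6(d) and scaling now give $a_\varepsilon\ge ca^*_\varepsilon$ on $\sqrt sU$ for small $\varepsilon$.

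The measure $\mathbb Q_y(\cdot\cap A')/a^*_\varepsilon$ is dominated by $\mathbb Q_y$ on $\mathcal F_s$. Given its endpoints, the transversal motion on $[s,2s]$ is a $\mathcal C$-bridge. Take $\eta\le\sqrt s$. By (4) and Lemma 6(a),(b), both

$$
s^{-1/2}\sup|\tilde X-y|\qquad\text{and}\qquad s^{-1/2}|\log\tilde Z|
$$

have uniformly Gaussian tails under this measure, off the discarded event.

Along a common subsequence $\varepsilon\to0$, let $\lambda_s^\nu$ be the weak limit of $\mathbb P^\nu_y(A,X_{2s+\varepsilon}\in\cdot)/a_\varepsilon^*$, and let $\bar\lambda_s$ be its driftless analogue. These limits are carried by $F$, since $\eta$ is arbitrary. By (5), $\lambda^0_s\sim\lambda^1_s$. The tail bounds and Cauchy–Schwarz give the first two inequalities of (11).

For the third, fix a large constant $r$. By scaling and full support, with probability at least $c(r)$ the tangential part of $X_s$ is within $\sqrt s$ of $y+r\sqrt s\,e$ and $z_s\in\sqrt sU$. Given such a point and $A'$, Lemma 6(a) shows that the later displacement is at most $C\sqrt s$ with probability at least $1/2$, where $C$ does not depend on $r$. For large $r$ and small $s$, the path then stays in $D$ and ends with $e\cdot(x-y)\ge\sqrt s$. Since $e\cdot(x-y)\ge0$ on $F$, this proves (11).

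For bounded continuous $\psi$, we have $|H_t\psi(x)|\le C|x-y|$ and

$$
H_t\psi(x)=\partial_eH_t\psi(y)\;e\cdot(x-y)+o(|x-y|).
$$

So (11) gives $c_s^{-1}\lambda^\nu_sH^\nu_t\to\kappa^\nu_t(y,\cdot)$ as $s\to0$. Lemma 7 completes the proof. $\square$

We shall use the following form of parabolic unique continuation [20].

**(UC)** Let $w$ solve $\partial_tw=\frac12\Delta w+a\cdot\nabla w+Vw$ on $(0,t_0)\times F^\circ$, with bounded coefficients. Suppose that $w$ is $C^2$ in space up to an open facet, and that $w$ and its normal derivative vanish there for all $t$. Then $w=0$.

This follows from the interior theorem in [20] by extending $w$ by zero across the facet.

**Lemma 9.** *(a) Let $\lambda^0\sim\lambda^1$ be carried by $F$, and let $w^\nu$ be the density of $\lambda^\nu H^\nu_t$. For every facet $E$ of $F$, with inward normal $e$, we have $\partial_ew^0|_{E^\circ}\sim\partial_ew^1|_{E^\circ}$.*

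*(b) In a single model, let $\lambda$ be a finite signed measure on the relative interior of a face. If the signed law of $L$ under $\mathbb P_\lambda$ is zero, then $\lambda=0$.*

**Proof of Lemma 9.** (a) Let $i$ be the barrier that cuts $E$ out of $F$. By Lemma 7, $w^0\sim w^1$. Apply (5) to $A_s=\{L^i_s>0\}$. Extend $w$ by zero outside $F$, and write $x=y+\sqrt s\,ue$ with $y$ in the affine hull of $E$. For bounded continuous $\psi$,

$$
\frac1s\int_Fw(x)\,\mathbb E_x[\psi(X_s);A_s]\,dx=\int\!\!\int_0^\infty\frac{w(y+\sqrt s\,ue)}{\sqrt s}\,\mathbb E_{y+\sqrt s\,ue}[\psi(X_s);A_s]\,du\,dy .
$$

By (4) and (8), the integrand is bounded by $Cue^{-cu^2}$ times an integrable function of $y$. It tends to zero for $y\notin E$.

For $y\in E^\circ$ it tends to $u\,\alpha(u)\,\partial_ew(y)\psi(y)$. Here $\alpha(u)>0$ is the probability that $L^i_1>0$ for the driftless process in the wedge of the barriers containing $E$, started at $y+ue$. This follows from scaling, since the other barriers are reached with vanishing probability and $Z_s\to1$ in $L^1$. The constant $\int_0^\infty u\,\alpha(u)\,du$ is positive, finite and the same in both models. This proves (a).

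(b) We use induction on the dimension of the face. At a vertex, the total mass of $\lambda$ is zero. On a face $F$ of positive dimension, choose a facet $E$ and apply (a) to two copies of the model, with the measures $\lambda$ and $0$. By induction, the density of $\lambda H_t$ has zero normal derivative on $E^\circ$ for all $t<t_0$. By (UC) it vanishes. Letting $t\to0$ gives $\lambda=0$. $\square$

### 4.5. Recovery of the drift

The next lemma recovers the curl first and the potential second, as is customary for magnetic inverse problems [23]. Its moment argument for line integrals is that of Strichartz [22].

**Lemma 10.** *Suppose that $\Lambda^0_t=\Lambda^1_t$ on $F$ for all $t<t_0$. Then there is a Lipschitz function $\varphi$ on $F$, vanishing on some facet, such that*

$$
f^1_F-f^0_F=\nabla\varphi,\qquad p^1_t(x,x')=e^{\varphi(x')-\varphi(x)}\,p^0_t(x,x').
$$

**Proof of Lemma 10.** Put $g=f^1_F-f^0_F$ and $q=(Q^1-Q^0)|_F$. It suffices to show that $g=\nabla\varphi$, with $\varphi$ as stated, and that $q=0$.

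*Dimension one.* Here $F$ is an interval or a half-line with endpoint $0$. Put $\varphi(x)=\int_0^xg$. The kernel $p_t(x,x')$ is $\exp(\int_x^{x'}f_F)$ times the Dirichlet heat kernel of $-\frac12\partial^2+Q$. Hence $t\mapsto\Lambda_t(0,0)$ is the Laplace transform of the spectral measure of that operator at the endpoint $0$. By analyticity in $t$, the two spectral measures agree. Marchenko's uniqueness theorem [15] says that this measure determines the potential, both on an interval and on a half-line. So $q=0$.

*Higher dimension.* Let $y,y'$ lie in two nonparallel open facets. The two half-spaces bounded by these facets intersect in a translate of a convex cone $\mathcal C$. The chord $[y,y']$ is at positive distance from the other facets of $F$. For almost every $x'$,

$$
\frac{p_t(x,x')}{p^{\mathcal C}_t(x,x')}=\mathbb E\Big[e^{\int f_F(z)\circ dz-\int Q(z)\,du};\ z\text{ stays in }F^\circ\Big], \tag{12}
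$$

where $z$ now denotes a $\mathcal C$-bridge of duration $t$ from $x$ to $x'$ in the affine hull of $F$. Uniform bounds obtained from (12) extend to every $x'$ by continuity.

By Lemma 6(a),(b), the right side is $\exp(\int_{[x,x']}f_F\cdot dx)+o(1)$ as $t\to0$, uniformly for $x,x'\in F^\circ$ near $y,y'$. The ratio $\Lambda^1_t/\Lambda^0_t$ is the boundary limit of $p^1_t/p^0_t$. Hence

$$
\int_{[y,y']}g\cdot dx=0. \tag{13}
$$

Return temporarily to the original box coordinates, treating $g\cdot dx$ as a one-form. Fix all but two free coordinates of $F$ at interior values. The resulting slice is a rectangle, a half-strip or a quadrant. Place one of its corners at the origin, and consider the triangles

$$
\mathcal T_a=\{x\ge0:a\cdot x\le1\},\qquad a_1,a_2>0,
$$

that avoid the opposite sides. Their hypotenuses are chords to which (13) applies.

Suppose that a continuous function $w$ has zero integral over every such triangle. Differentiating in $a_j$ shows that $x_jw$ has zero integral over every hypotenuse. Integrating over parallel hypotenuses shows that $x_jw$ has zero integral over every triangle. By induction this holds for every polynomial multiple of $w$, so $w=0$ on the triangles. The triangles at all corners cover a dense subset of the slice.

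By Stokes' theorem and (13), the integral of $\operatorname{curl}g$ over a triangle is the sum of the integrals of $g\cdot dx$ along its two legs. Shrinking one leg to a point shows that the integral along the other is zero. The preceding paragraph therefore gives $\operatorname{curl}g=0$ on every slice. So $g=\nabla\varphi$ on $F$. By (13), $\varphi$ is constant on $\partial F$, and we take this constant to be zero.

Now (12) shows that $e^{\varphi(x)-\varphi(x')}p_t^1/p_t^0$ is the mean of $e^{-\int q(z)\,du}$ under the bridge law reweighted by the model $0$ integrand in (12). By Lemma 6 and Cauchy–Schwarz, this law still concentrates on the chord. Letting $x\to y$ and $x'\to y'$, we obtain

$$
1=\frac{\Lambda^1_t(y,y')}{\Lambda^0_t(y,y')}=1-t\int_0^1q\big(y+u(y'-y)\big)\,du+o(t).
$$

So $q$ has zero integral over every hypotenuse, hence over every triangle, and $q=0$. $\square$

**Proof of Theorem 1.** Lemma 5 identifies $b$, $\Sigma$ and $R$. We prove by induction on $\dim F$ that

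$$
\delta_x\sim\delta_x\ \text{ for all }x\in F^\circ,\qquad\text{and}\qquad f^0_F=f^1_F. \tag{14}
$$

For vertices this is Lemma 4.

Suppose that (14) holds for the facets of $F$. Let $y$ lie in an open facet, and let $E'$ be any facet. Lemma 8 gives $\kappa^0_t(y,\cdot)\sim\kappa^1_t(y,\cdot)$. Since $\kappa_t=\kappa_{t/2}H_{t/2}$, Lemma 9(a) gives

$$
\Lambda^0_t(y,\cdot)|_{E'^\circ}\sim\Lambda^1_t(y,\cdot)|_{E'^\circ}.
$$

By the induction hypothesis, the two models produce the same law of $L$ from each point of $E'^\circ$. So the difference of these two measures produces the zero law in model $0$, and it vanishes by Lemma 9(b). Hence $\Lambda^0_t=\Lambda^1_t$.

Take $\varphi$ from Lemma 10, and let $E$ be a facet on which it vanishes. For $y\in E^\circ$ we have $\kappa^1_t(y,\cdot)=e^\varphi\kappa^0_t(y,\cdot)$. Let $\Xi$ be a bounded continuous functional on the remaining horizon, and put $u^\nu(x)=\mathbb E^\nu_x\Xi(L)$. Lemma 8 says that

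$$
\int_F\kappa^0_t(y,x)\big(u^0(x)-e^{\varphi(x)}u^1(x)\big)\,dx=0,\qquad y\in E^\circ .
$$

The function $H^0_t(u^0-e^\varphi u^1)$ is well defined by (8), and it has zero Cauchy data on $E^\circ$. By (UC) it vanishes. Letting $t\to0$ gives $u^0=e^\varphi u^1$ on $F^\circ$.

The choice $\Xi=1$ shows that $\varphi=0$. Consequently $u^0=u^1$ on $F^\circ$ for every $\Xi$, and $f_F^0=f_F^1$. This proves (14). For $F=D$ it gives $f^0=f^1$.

It remains to identify the initial law. By the occupation formula for the semimartingales $\rho_i(X)$, the process spends zero time on $\partial D$. So for almost every small $s$, both laws of $X_s$ are carried by $D^\circ$. They are equal by (5) and Lemma 9(b). Letting $s\to0$ gives $\mu^0=\mu^1$. $\square$

### 4.6. The estimator

**Proof of Theorem 2.** By continuity in the starting point, full support and compactness of $D$, the state $X_1$ lies in a fixed interior ball with probability bounded below uniformly in $X_0$. The killed transition density is positive and continuous, so the law of $X_2$ satisfies Doeblin's condition. Hence there is a unique invariant law $\pi_\theta$, and the process is uniformly exponentially ergodic [16].

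Joint continuity of reflection and Girsanov's formula show that the law of $(X,L)$ is continuous in $(x,\theta)$. As $\theta'\to\theta$, every weak limit of $\pi_{\theta'}$ is therefore invariant for $\theta$, and so equals $\pi_\theta$. Thus $m$ is continuous. The functionals $\phi_j$ determine the law of $L$ on $[0,1]$, so $m$ is injective by Theorem 1.

Let $\hat m_n$ be the average of the feature vectors in (2), and let $\bar m_n$ be the same average with $L$ in place of $L^{(n)}$. Exponential ergodicity gives

$$
\mathbb E\|\bar m_n-m(\theta_0)\|^2\le C/N_n .
$$

In stationarity $\mathbb EL_t$ is linear in $t$. Together with (4) and exponential ergodicity, this gives $\mathbb E|L_t-L^{(n)}_t|\le Ch+C\sqrt h\,e^{-ct}$ for any initial law. By the choice of weights in $\Phi$,

$$
\mathbb E\|\hat m_n-\bar m_n\|\le Ch+C\sqrt h/N_n. \tag{15}
$$

Minimizing (2) is equivalent to minimizing $\|\hat m_n-m(\theta)\|$. Therefore

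$$
\|m(\hat\theta_n)-m(\theta_0)\|\le2\|\hat m_n-m(\theta_0)\|\to0
$$

in probability. A continuous injection on a compact space has a continuous inverse, which completes the proof. $\square$

**Proof of Theorem 3.** The Girsanov density is $C^1$ in $\theta$ with values in $L^1(\mathbb Q_x)$, uniformly in $x$. So the time-two transition operator $P_\theta$ is $C^1$ in operator norm on finite measures. Doeblin's condition makes $I-P_\theta$ invertible on measures of mass zero. By the implicit function theorem, $\pi_\theta$ is $C^1$ in total variation, and hence $m$ is $C^1$.

Suppose that $\dot m$ has rank less than $d'$ throughout an open set. Near a point of maximal rank in that set, the rank is constant. There is then a nonconstant curve along which every component of $m$ is constant, contradicting injectivity. So $G$ is invertible on a dense set, and this set is open.

Let $\theta_0$ belong to it. By Theorem 2, with probability tending to one,

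$$
\dot m(\hat\theta_n)^*\big(\hat m_n-m(\hat\theta_n)\big)=0 .
$$

Since $nh^3\to0$, the error in (15) is $o(N_n^{-1/2})$. Expanding $m$ at $\theta_0$ gives

$$
\sqrt{N_n}\,(\hat\theta_n-\theta_0)=G(\theta_0)^{-1}\dot m(\theta_0)^*\sqrt{N_n}\,\big(\bar m_n-m(\theta_0)\big)+o_{\mathbb P}(1).
$$

The pairs $\big(X_{k+1},(L_{k+u}-L_k)_{u\le1}\big)$ form a uniformly ergodic Markov chain. The central limit theorem for bounded functions of such a chain [16] proves the claim. $\square$

## 5. Conclusion

The regulators of a reflected diffusion determine the entire model, in every dimension and for any combination of one-sided and two-sided barriers. The main tool is the confinement of the hidden state to a face by events of the regulators. It is related to the construction of Brownian motion on a submanifold by repeated pinning [21], although here the pinning must be done without observing the state.

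Several questions remain open. We do not prove identification from samples at a fixed step $h$, and Theorem 2 gives no nonparametric rate. Theorem 3 excludes a nowhere dense set of parameters, which we have not shown to be empty. Unbounded drifts and state-dependent covariances are also outside the present results.
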